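# A Short Convergence Proof for Nonlinear Stepsize Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the first-order convergence theory for Toint's nonlinear stepsize control algorithms, for objectives bounded below and uniformly bounded model Hessians. A single lemma, which needs no lower bound on the stepsize parameter, shows that the criticality measure has limit inferior zero and that every limit point is critical. It also yields Toint's assertion of a true limit, under a uniform continuity condition along the iterates. This condition is shown to be necessary, and an example shows that the assertion is false under the printed assumptions alone.

**Keywords:** unconstrained optimization, trust regions, regularization, global convergence.

## 1 Introduction

Trust-region and regularization methods for nonconvex minimization both adjust a scalar parameter according to how well a model has predicted the objective. Toint (2013) placed several such methods in one class, whose radius is a product of powers of this parameter and of a criticality measure. His main result (Theorems 3.4 and 3.5, in the numbering of the February 2011 report) is their global convergence to first-order critical points. The proof follows Chapter 6 of Conn, Gould and Toint (2000). It bounds the radius from below, treats finitely and infinitely many successful iterations separately to obtain a limit inferior, and refers to a further argument in that book for the true limit.

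Lower bounds on the radius have remained central. Grapiglia, Yuan and Yuan (2015, 2016) extended the theory to growing model Hessians and derived complexity estimates. Rieussec and Bastin (2026) take such a bound as an axiom for trust-region updates, and again use two cases followed by the classical passage to the limit. Curtis, Lubberts and Robinson (2018) reach the limit concisely, but reset the parameter to a fixed interval after each success, which the general class does not require. Closest in approach is Manns (2025), who studies a trust-region method in metric spaces. He shows that the radius tends to zero along successful iterations that stay away from criticality, and obtains the limit without using the limit inferior.

This note bases the whole theory on one inequality, (3.4) below. Away from criticality, the radius, truncated at a fixed level, is at most a constant times the decrease in the objective that is still to come. This holds whether or not the iteration is successful, and it replaces the lower bound and both cases. The remaining ingredients are classical. The success of short steps goes back to Powell (1970), and the contradiction between a vanishing radius and repeated success can be found in Moré (1983). Comparing path length with objective decrease is due to Thomas (1975), and comparing with the limiting objective value appears in Shultz, Schnabel and Byrd (1985). Sums over the iterations with a large gradient are used by Bandeira, Scheinberg and Vicente (2014).

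One qualification is needed. Toint's Theorem 3.4, and the statement on limit points in his Theorem 3.5, are proved here under fewer assumptions than his. The remaining assertion of Theorem 3.5, that a criticality measure tends to zero, is false as printed, since continuity of the measure does not suffice. We prove it under a uniform continuity condition that is also necessary, and hence in every case where it is true.

Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 examines the continuity condition, and Section 5 offers some comments.

## 2 The stepsize control framework

The problem is to minimize a function $f:\mathbb{R}^n\to\mathbb{R}$ which is bounded below. At the iterate $x_k$, the method uses a model $m_k$ with Hessian $H_k$, a step $s_k$ and a parameter $\delta_k\in(0,\infty)$. Criticality is described by four functions, and a subscript $k$ denotes evaluation at $x_k$. The assumptions are numbered as in Toint (2013).

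**A.1** The function $\omega\ge 0$ is continuous and vanishes only at first-order critical points.

**A.2** The functions $\phi,\psi,\chi\geq 0$ are defined and continuous where $\omega>0$, and there
$$\pi(x)=\min[\phi(x),\psi(x),\chi(x)]$$
vanishes only at first-order critical points.

**A.3** The function $\chi$ is bounded.

We set $\pi(x)=0$ when $\omega(x)=0$. For fixed $\alpha\in(0,1]$ and $\beta\in[0,1]$, the radius and the predicted decrease are
$$\Delta_k=\delta_k^\alpha\chi_k^\beta,\qquad p_k=m_k(x_k)-m_k(x_k+s_k).$$
The following conditions are imposed on the models and steps at every iteration.

**A.4** For some constant $\kappa_{\rm C}\in(0,1)$,
$$p_k\ge\kappa_{\rm C}\,\psi_k\min\left[\frac{\phi_k}{1+\|H_k\|},\,\Delta_k\right].$$

**A.5** For some constants $\kappa_{\rm s}\ge1$ and $\kappa_\delta>0$, if $\delta_k\le\kappa_\delta\chi_k$ then $\|s_k\|\le\kappa_{\rm s}\Delta_k$.

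**A.6** For some constant $\kappa_m>0$ and all $s$,
$$m_k(x_k)=f(x_k)\quad\text{and}\quad f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2 .$$

**A.7** For some constant $\kappa_{\rm H}$, $\;1+\|H_k\|\le\kappa_{\rm H}$.

Toint also assumes that $\omega$ is bounded and that $f$ is twice continuously differentiable. Neither property is used in Section 3, and neither is A.3.

> **Algorithm 2.1: Nonlinear stepsize control**
>
> **Step 0.** Choose $x_0$, $\delta_0>0$, $0<\gamma_1<\gamma_2<1$ and $0<\eta_1\le\eta_2<1$. Set $k=0$.
>
> **Step 1.** Select $m_k$ and $s_k$ satisfying A.4–A.6.
>
> **Step 2.** Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/p_k$. If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
>
> **Step 3.** Select
> $$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\infty)&\text{if }\rho_k\ge\eta_2.\end{cases}\tag{2.1}$$
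> Increase $k$ by one and return to Step 1.

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. By A.4, $p_k>0$ unless $\pi_k=0$, in which case $x_k$ is critical and one may stop. We therefore consider infinite runs with $p_k>0$ for all $k$. The values $f_k$ are then non-increasing and converge to a finite limit $f_*$.

## 3 Convergence to first-order critical points

We first show that the algorithm keeps returning to the region where $\pi<\epsilon$, and that the steps it takes from outside this region have finite total length.

**Lemma 3.1** *Suppose that $f$ is bounded below and that A.4–A.7 hold. Let $\epsilon>0$ and $\mathcal K=\{k\mid\pi_k\ge\epsilon\}$. Then infinitely many indices lie outside $\mathcal K$, and*
$$\sum_{k\in\mathcal K}\|x_{k+1}-x_k\|<\infty. \tag{3.1}$$

**Proof.** We may assume that $\mathcal K$ is infinite. Let $c=\kappa_{\rm C}\epsilon$ and
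$$d=\min\left[\frac{\epsilon}{\kappa_{\rm H}},\ \epsilon^\beta(\kappa_\delta\epsilon)^\alpha,\ \frac{(1-\eta_2)c}{\kappa_m\kappa_{\rm s}^2}\right].$$
For $k\in\mathcal K$, A.4, A.7 and the definition of $\Delta_k$ give
$$p_k\ge c\min[d,\Delta_k]\quad\text{and}\quad\Delta_k\ge\epsilon^\beta\delta_k^\alpha. \tag{3.2}$$
If also $\Delta_k\le d$, then $\delta_k\le\kappa_\delta\epsilon\le\kappa_\delta\chi_k$, and A.5 and A.6 yield
$$\|s_k\|\le\kappa_{\rm s}\Delta_k,\qquad 1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{p_k}\le\frac{\kappa_m\kappa_{\rm s}^2\Delta_k^2}{c\,\Delta_k}\le1-\eta_2 . \tag{3.3}$$

Now take any $k\in\mathcal K$ and look ahead to the first successful iteration $j\ge k$. Each rejection on the way leaves the iterate unchanged, so the next index is again in $\mathcal K$ and the radius is multiplied by a factor in $[\gamma_1^\alpha,\gamma_2^\alpha]$. By (3.3), a rejection only occurs at a radius larger than $d$. Hence $j$ exists, $j\in\mathcal K$, and either $j=k$ or $\Delta_j>\gamma_1^\alpha d$. Applying (3.2) at $j$, we obtain
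$$f_k-f_*\ \ge\ f_j-f_{j+1}\ \ge\ \eta_1c\,\min[\gamma_1^\alpha d,\ \Delta_k]. \tag{3.4}$$

The left-hand side tends to zero, so $\Delta_k\to0$ along $\mathcal K$. Thus (3.3) applies to all large $k\in\mathcal K$. These iterations are very successful and satisfy
$$\delta_{k+1}\ge\delta_k\quad\text{and}\quad\|x_{k+1}-x_k\|\le\kappa_{\rm s}\Delta_k\le\frac{\kappa_{\rm s}}{\eta_1c}\,(f_k-f_{k+1}). \tag{3.5}$$
Summing the second part gives (3.1). If $\mathcal K$ contained all large indices, the first part would make the positive sequence $\{\delta_k\}$ eventually non-decreasing, contradicting $\epsilon^\beta\delta_k^\alpha\le\Delta_k\to0$. □

The convergence theorem follows at once. Its last part uses one more condition.

**A.8** If $\inf_k\omega_k>0$, then $\pi$ is uniformly continuous on the set $\mathcal X=\{x_k\mid k\ge0\}$.

**Theorem 3.2** *Suppose that $f$ is bounded below and that A.1, A.2 and A.4–A.7 hold. Then*

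1. *$\liminf_{k\to\infty}\pi_k=0$, and in particular*
$$\liminf_{k\to\infty}\omega_k=0\quad\text{or}\quad\liminf_{k\to\infty}\min[\phi_k,\psi_k,\chi_k]=0;$$
2. *every limit point of $\{x_k\}$ is first-order critical;*
3. *if, in addition, $\{\omega_k\}$ is non-increasing and A.8 holds, then*
$$\lim_{k\to\infty}\omega_k=0\quad\text{or}\quad\lim_{k\to\infty}\min[\phi_k,\psi_k,\chi_k]=0. \tag{3.6}$$

**Proof.** Fix any $\epsilon>0$, and let $\ell(k)$ be the first index $\ell\ge k$ outside $\mathcal K$. By Lemma 3.1 this index exists, and
$$\pi_{\ell(k)}<\epsilon,\qquad\|x_{\ell(k)}-x_k\|\le\sum_{i\in\mathcal K,\ i\ge k}\|x_{i+1}-x_i\|\longrightarrow0. \tag{3.7}$$
Since $\epsilon$ is arbitrary, the first inequality proves part 1.

By (3.7), a limit point $x_*$ of $\{x_k\}$ is also a limit point of $\{x_{\ell(k)}\}$. If $\omega(x_*)=0$, it is critical by A.1. Otherwise $\pi$ is continuous at $x_*$, so $\pi(x_*)\le\epsilon$ for every $\epsilon$, and $x_*$ is critical by A.2.

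Finally, if $\{\omega_k\}$ is non-increasing and does not tend to zero, then $\inf_k\omega_k>0$. Now A.8 and (3.7) give $\pi_k-\pi_{\ell(k)}\to0$, so $\limsup_k\pi_k\le\epsilon$ for every $\epsilon$. □

Parts 1 and 2 contain Toint's Theorem 3.4 and the statement on limit points in his Theorem 3.5, with no monotonicity required of $\{\omega_k\}$. Part 3 is the rest of his Theorem 3.5, with A.8 added.

## 4 The role of uniform continuity

This section is not needed for the proof above. It shows that A.8 can be neither weakened nor omitted.

**Theorem 4.1** *Under A.1 and A.2, conclusion (3.6) implies A.8. Moreover, there is a run of Algorithm 2.1 for which (3.6) fails, although A.1–A.7 hold, $\omega\equiv1$, and $f$ is bounded below and twice continuously differentiable with bounded Hessian.*

**Proof.** Suppose that (3.6) holds and $\inf_k\omega_k>0$, so that $\pi_k\to0$. Given $\epsilon>0$, only finitely many points of $\mathcal X$ satisfy $\pi\ge\epsilon$. By continuity, there is an $r>0$ such that $|\pi(x)-\pi(y)|<\epsilon$ whenever $x$ is one of them and $\|x-y\|<r$. For two points of $\mathcal X$ that are not among them, the same inequality holds because both values lie in $[0,\epsilon)$. This proves A.8.

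For the example, use the Euclidean norm on $\mathbb{R}^2$ and let
$$f(u,v)=\begin{cases}u&\text{if }u\ge0,\\ \arctan u&\text{if }u<0.\end{cases}$$
This function is bounded below and twice continuously differentiable, with $\|\nabla^2f\|\le1$. Take
$$\omega=\phi=\chi=1,\quad\alpha=1,\quad\beta=0,\quad\eta_1=\tfrac13,\quad\eta_2=\tfrac23,\quad\gamma_1=\tfrac14,\quad\gamma_2=\tfrac12 .$$

Divide the iterations into consecutive blocks $j=1,2,\ldots$, where block $j$ has $2^j$ iterations, all with $\delta_k=2^{-j}$. Let $t_k=1$ at the first iteration of each block and $t_k=\delta_k$ at the others. Define $x_k=(u_k,v_k)$ by
$$x_0=(2,0),\qquad s_k=(-t_k\delta_k,\ \delta_k),\qquad x_{k+1}=x_k+s_k .$$
Block $j$ decreases $u$ by less than $2\cdot2^{-j}$ and increases $v$ by $1$. Hence $u_k>0$ for all $k$, and $v_k$ increases strictly to infinity. Let $\psi$ be the piecewise linear function of $v$ which interpolates the values $t_k$ at the nodes $v_k$ and equals $1$ for $v\le0$. It is continuous with values in $(0,1]$, so A.1–A.3 hold and $\pi_k=t_k$.

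Use the models
$$m_k\big(x_k+(a,b)\big)=f(x_k)+a-b^2 .$$
Their gradients at $x_k$ are exact, so Taylor's theorem gives A.6 with $\kappa_m=1$. A.7 holds with $\kappa_{\rm H}=3$. Since $p_k=t_k\delta_k+\delta_k^2\ge\psi_k\Delta_k$ and $\|s_k\|\le2\Delta_k$, A.4 and A.5 hold as well. The actual decrease is $t_k\delta_k$, and therefore
$$\rho_k=\frac{t_k}{t_k+\delta_k}.$$
At the first iteration of a block, $\rho_k\ge\frac23$ and $\delta_{k+1}=\delta_k$. At every other iteration, $\rho_k=\frac12$ and $\delta_{k+1}\in\{\frac12\delta_k,\delta_k\}$. Thus every step is accepted and (2.1) is obeyed, so this is a run of Algorithm 2.1. But $\omega_k=1$ for all $k$ and $\pi_k=1$ infinitely often, so (3.6) fails. □

Condition A.8 holds in the usual situations.

- **Bounded iterates.** If $\inf_k\omega_k>0$, the closure of $\mathcal X$ is a compact set on which $\pi$ is continuous.

- **The trust-region, cubic regularization and Fan–Yuan methods.** Here $\pi=\|\nabla f\|$, so a uniformly continuous gradient suffices. This is implied by the bound on $\nabla^2f$ that Toint uses to verify A.6 for these methods.

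- **Toint's least-squares instances**, with residual $F$ and a globally Lipschitz Jacobian $J$. Descent bounds $F$ on $\mathcal X$, and A.7 with $H_k=J_k^TJ_k$ bounds $J$ there. Both are then uniformly continuous on $\mathcal X$. So are the measures $\|J^TF\|$ and $\|F\|^\gamma$ with $\gamma>0$, and so is $\|J^TF\|/\|F\|$ when $\omega_k=\|F_k\|$ is bounded away from zero.

## 5 Discussion

The usual analysis follows the radius from the first iteration onwards, which requires comparing radii at different points and is awkward when the radius depends on $\chi$. Inequality (3.4) only compares radii at the same point, where $\chi$ is constant. This is why A.3 is not needed. It also avoids the concavity of $\delta^\alpha\chi^\beta$ invoked in Toint's Lemma 3.2, a property which fails when $\alpha+\beta>1$, as one sees by setting $\delta=\chi$.

The same inequality shows that only finitely many iterations with $\pi_k\ge\epsilon$ fail to be very successful. Both parts of (3.5) come from this fact, so the limit inferior and the true limit no longer need separate estimates.

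The argument relies on A.7 and is qualitative. It does not replace the results of Grapiglia, Yuan and Yuan (2015, 2016) on growing model Hessians and worst-case complexity.
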